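# Enforcing sensor attack detectability in supervisory control systems modeled by probabilistic automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervised probabilistic automaton is $\lambda$-sensor-attack detectable ($\lambda$-sa) if every sensor attack leaves statistical evidence of confidence at least $\lambda$ before it can cause damage. This property can be verified in polynomial time. This paper asks whether a supervisor can be synthesized to enforce it while completing a task given by a finite automaton. For rational probabilities and rational $\lambda\in(1/2,1)$, the answer depends on the deterministic attack strategies to be detected. For one finite-state strategy that only inserts events, the existence of a nonblocking supervisor is in NP. For two such strategies it is undecidable. Nevertheless, for any finite family of finite-state strategies, with insertions and deletions, the best probability of completing the task can be computed to any precision. For all strategies, which is $\lambda$-sa detectability itself, no algorithm can tell whether this probability is 0 or 1. The last result holds on one 14-state plant with one compromised event, for every $\lambda\in(1/2,1)$ and all positive transition probabilities in which six designated ones are not all equal.

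**Keywords:** Discrete Event Systems; Supervisory Control; Cybersecurity; Intrusion Detection; Decidability

## 1 Introduction

The supervisor of a cyber-physical system knows the plant only through its sensors. An attacker who inserts or deletes readings can therefore lead it to enable a harmful event. In discrete event systems (DES), supervisors that withstand such attacks have been synthesized for logical models (Su 2018; Wakaiki et al. 2019; Meira-Góes et al. 2021; Lin et al. 2026).

Probabilistic models can also expose attacks whose observations are possible but unlikely. The notion of $\epsilon$-safety does so for one known attack strategy (Meira-Góes et al. 2020; Fahim and Meira-Góes 2024). Fahim, Oliveira, and Meira-Góes (2025) extended it to all strategies under the name $\lambda$-sa detectability, and verified it by a shortest path computation. In these works the supervisor is given. However, its decisions change the probabilities that the detector compares. This raises the following question:

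*Can we synthesize a supervisor that completes its task and makes attacks detectable with a prescribed confidence, and does it matter whether it faces one attack strategy or all of them?*

We find that passing from one strategy to all, which keeps verification polynomial, changes synthesis twice. The contributions are as follows, with rational data assumed in the algorithms.

1. For one finite-state insertion strategy, the existence of a nonblocking supervisor is in NP (Theorem 1). For two such strategies it is undecidable (Theorem 3).
2. For every finite family of finite-state strategies, we compute a finite-state supervisor that meets the confidence level exactly and completes the task with probability within $\eta$ of the optimum (Theorem 2).
3. For $\lambda$-sa detectability, even the gap between completion probability 0 and 1 is undecidable. The plant is fixed, and its probabilities need only avoid one degenerate case (Theorem 4).

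To our knowledge, synthesis for these detection notions has not been studied. Several of our tools have antecedents. Theorem 1 uses cycle pumping as in energy games (Bouyer et al. 2008). Simulating counters by weights is standard for weighted automata and games (Degorre et al. 2010; Almagor et al. 2011). Here the weights cannot be chosen freely, since they are likelihood ratios between two copies of one plant. Theorem 2 shows that this restriction has algorithmic consequences.

The closest result to Theorem 2 is the approximation of reachability values in posterior-deterministic partially observable Markov decision processes by Fijalkow et al. (2026). It also uses martingales and discards small weights. In that class the set of possible hidden states never grows. Deletions make it grow in our problem, and we control this growth with a theorem on unit equations (Evertse et al. 2002).

Section 2 gives an example. Sections 3 and 4 describe the model, and Section 5 states the problems. Section 6 contains the algorithms and Section 7 the undecidability results. Section 8 concludes.

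## 2 Motivation Example

We adapt the two-vehicle example of Fahim et al. (2025). The state is the distance between the vehicles, initially 2. Distance 0 is a collision, and at distance 3 the leading vehicle has escaped. Events $a,b,c$ decrease, increase, and preserve the distance. Their probabilities are $(0.1,0.1,0.8)$ at distance 2 and, in our variant, $(0.1,0.05,0.85)$ at distance 1. Events $a$ and $c$ are controllable. The attacker inserts a false $b$ right after the first $a$.

**Disabling little.** Supervisor $S_1$ disables only $a$ at distance 1, where $b$ then has probability $1/18$. The false reading is 18 times more likely under attack than without it. The detection level is $18/19<0.95$.

**Disabling more.** Supervisor $S_2$ also disables $c$ at distance 1. The reading $b$ is now expected with certainty, and the detection level falls to $1/2$.

**Waiting for evidence.** Supervisor $S_3$ acts like $S_1$, but on returning to distance 2 it keeps $a$ disabled until it sees one $c$. This multiplies the ratio by $(17/18)/(8/9)$, giving $153/8$ and a level above $0.95$. The price is that the leading vehicle escapes during the wait with probability $1/9$.

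Thus restricting a supervisor can destroy detectability, and a supervisor can trade task completion for evidence.

## 3 Modeling of Controlled Systems

### 3.1 Stochastic Supervisory Control

The plant is a finite deterministic automaton $G=(X_G,\Sigma,\delta_G,P_G,x_0)$ with probabilities. We have $P_G(x,e)>0$ exactly when $\delta_G(x,e)$ is defined, and the probabilities at each state sum to 1 or 0. Events are controllable ($\Sigma_c$) or uncontrollable ($\Sigma_{uc}$). A critical state $x_{crit}\ne x_0$ is entered only by controllable events.

A *decision* is a set $\gamma$ with $\Sigma_{uc}\subseteq\gamma\subseteq\Sigma$. Under $\gamma$, an event $e\in\gamma$ that is feasible at $x$ has probability
$$P_\gamma(x,e)=\frac{P_G(x,e)}{\sum_{\sigma\in\gamma}P_G(x,\sigma)},$$
and all other events have probability 0. A *supervisor* $S$ maps strings to decisions. It is *finite-state* if a finite automaton realizes this map. The nominal closed loop has language $\mathcal L(S/G)$ and string probabilities $L_p(S/G)$.

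### 3.2 Specifications

The task is given by a deterministic finite automaton $H$ with language $\mathcal L(H)$ and marked language $\mathcal L_m(H)$.

**Definition 1.** Supervisor $S$ is *legal* if $\mathcal L(S/G)\subseteq\mathcal L(H)$ and no string of $\mathcal L(S/G)$ reaches $x_{crit}$. It is *nonblocking* if every string of $\mathcal L(S/G)$ extends to one in $\mathcal L(S/G)\cap\mathcal L_m(H)$. Its *completion probability* $\mathrm{comp}(S)$ is the probability that a nominal run has a prefix in $\mathcal L_m(H)$.

## 4 Modeling of Control Systems under Sensor Attacks

### 4.1 Sensor Attacker

Let $\Sigma_a\subseteq\Sigma$ be the compromised events. An *attack strategy* $A$ first inserts a string in $\Sigma_a^*$. After each plant event $e$, it passes $e$ on or, if $e\in\Sigma_a$, may delete it. It then inserts another string in $\Sigma_a^*$. All choices are deterministic functions of the history.

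We call $A$ *finite-state* if a finite transducer computes it, and an *insertion strategy* if it never deletes. Let $o_A(s)$ be what the supervisor has observed after plant string $s$ and the attacker's response to it. The plant is then controlled by $S_A(s)=S(o_A(s))$.

### 4.2 Detection Level

The *detection language* $L^A_{det}$ consists of the strings $s\in\mathcal L(S_A/G)$ such that $S_A(s)$ enables a transition from $\delta_G(x_0,s)$ to $x_{crit}$, and no proper prefix of $s$ has this property. The *ratio* of $s$ is
$$\rho_A(s)=\frac{L_p(S_A/G)(s)}{L_p(S/G)(o_A(s))}\in(0,\infty].$$
The detection level of Fahim et al. (2025) is $\rho_A(s)/(1+\rho_A(s))$, read as 1 when the ratio is infinite. Throughout, $\lambda\in(1/2,1)$ and $K=\lambda/(1-\lambda)>1$.

**Definition 2.** For a family $\mathcal A$ of strategies, $S$ is *$(\lambda,\mathcal A)$-detectable* if $\rho_A(s)\ge K$ for all $A\in\mathcal A$ and $s\in L^A_{det}$.

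**Remark 1.** When $\mathcal A$ contains all strategies, this is $\lambda$-sa detectability. The original definition ranges over strategies that are always defined, insert only enabled events, and can reach $x_{crit}$. This makes no difference. If $(A,s)$ violates Definition 2, then $o_A(s)\in\mathcal L(S/G)$. Making $A$ passive outside the prefixes of $s$ gives a strategy of that kind with the same violation.

## 5 Enforcement of Probabilistic Detection

**Problem 1 (Enforcement).** Given $G,H,\lambda,\mathcal A$, decide whether there is a legal, nonblocking, $(\lambda,\mathcal A)$-detectable supervisor. We call such a supervisor a *solution*.

**Problem 2 (Optimal completion).** Given $G,H,\lambda,\mathcal A$ and $\eta\in(0,1)$, compute within $\eta$ the value
$$\mathrm{comp}^*=\sup\{\mathrm{comp}(S): S\text{ is legal and }(\lambda,\mathcal A)\text{-detectable}\},$$
where $\sup\emptyset=0$.

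Problem 2 replaces nonblockingness by a quantitative goal. Detectability remains an exact constraint in both problems.

## 6 Solution for Finitely Many Attack Strategies

In this section $\mathcal A$ consists of $k\ge1$ finite-state strategies, and all numerical data are rational.

### 6.1 Construction of the Ratio Vector

A *configuration* $y=(x,\xi,u)$ consists of the true plant state, a state of one of the $k$ transducers, and the string $u$ still to be inserted. Let $Y$ be the finite set of configurations and $n=|Y|$. Under a decision $\gamma$, configurations move as follows.

- If $u=eu'$, then with probability 1 event $e$ is observed and $u$ becomes $u'$.
- If $u$ is empty and $\gamma$ enables a transition from $x$ to $x_{crit}$, then $y$ is *critical for $\gamma$* and has no move.
- Otherwise, event $e$ occurs with probability $P_\gamma(x,e)$ and the transducer responds. The move is observed as $e$ unless $e$ is deleted.

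Let $\mu_\gamma(y,e,y')$ be the infimum of the probabilities of paths from $y$ to $y'$ in which only the last move is observed, and is observed as $e$. Let $\beta_\gamma(y)$ be the same infimum for unobserved paths, possibly empty, from $y$ to a configuration critical for $\gamma$. We set $\inf\emptyset=\infty$ and $0\cdot\infty=\infty$.

These numbers are computable. An infimum is 0 if a path can include an unobserved cycle of probability below 1. Otherwise it is attained without unobserved cycles.

For $m\in[0,\infty]^Y$ and $P_\gamma(x,e)>0$, define
$$T_{x,\gamma,e}(m)(y')=\min_{y\in Y}\frac{m(y)\,\mu_\gamma(y,e,y')}{P_\gamma(x,e)}.$$
The *ratio vector* $m_\varepsilon$ is 1 at the $k$ initial configurations and $\infty$ elsewhere. For $we\in\mathcal L(S/G)$, let $m_{we}=T_{\delta_G(x_0,w),S(w),e}(m_w)$. Write $|m|$ for the sum of the finite entries of $m$.

We say that $\gamma$ is *permitted at $m$* if $m(y)\beta_\gamma(y)\ge K$ for all $y$. The decision $\Sigma_{uc}$ is always permitted.

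**Proposition 1.**

(a) $S$ is $(\lambda,\mathcal A)$-detectable if and only if $S(w)$ is permitted at $m_w$ for all $w\in\mathcal L(S/G)$.

(b) For all $x,\gamma,m$, we have $\sum_e P_\gamma(x,e)\,|T_{x,\gamma,e}(m)|\le|m|$.

*Proof.* (a) Under $S$, the runs that stop at a critical configuration correspond to the pairs $(A,s)$ with $s\in L^A_{det}$. Such a run has probability $L_p(S_A/G)(s)$ and observation $o_A(s)$. By induction on $w$, the number $m_w(y)L_p(S/G)(w)$ is the infimum of the probabilities of runs that are at $y$ on completing the observation $w$. Hence $\min_y m_w(y)\beta_{S(w)}(y)$ is the infimum of $\rho_A(s)$ over the pairs with $o_A(s)=w$. Observations outside $\mathcal L(S/G)$ have infinite ratio.

(b) Bound each finite minimum by the sum of its finite terms. For fixed $y$, paths belonging to different pairs $(e,y')$ are mutually exclusive. So the finite numbers $\mu_\gamma(y,e,y')$ sum to at most 1. ∎

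**Example 1.** Under $S_3$ in Section 2, the only finite entry equals $1$, $18$, and $153/8$ after $a$, $ab$, and $abc$. For $\lambda=0.95$ we have $K=19$. Enabling $a$ is thus permitted after $abc$ but not after $ab$.

### 6.2 One Insertion Strategy

Let $\mathcal A$ consist of one insertion strategy. Every move is then observed and is determined by its observation. So $m_w$ has at most one finite entry, and this entry $\rho_w$ is positive.

The *position* after $w$ is $q=(x,h,y)$. Here $x$ and $h$ are the states of $G$ and $H$, and $y$ locates the finite entry, with $y=\bot$ if there is none. The position is *marked* if $h$ is.

A decision $\gamma$ and an event $e$ determine the next position $q_{\gamma,e}$ and a multiplier $r(q,\gamma,e)>0$ for $\rho_w$. We take the multiplier to be 1 when the next position has $y=\bot$. Call $\gamma$ *guarded* at $q$ if $y$ is critical for $\gamma$. Detectability says exactly that $\rho_w\ge K$ whenever $S(w)$ is guarded.

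Fix a set $D$ of positions and a function $\tau:D\to[0,\infty)$. A *route* is a sequence $q_0\gamma_0e_1q_1\dots e_\ell q_\ell\gamma_\ell$ of consecutive positions and decisions. Every event that can occur under $\gamma_i$ at $q_i$ must be allowed by $H$, avoid $x_{crit}$, and lead into $D$. Let $g_i$ be the product of the first $i$ multipliers. A number $\rho$ *funds* step $i$ if
$$\rho g_i\ge K\ \text{ when $\gamma_i$ is guarded},\qquad \rho g_i\,r(q_i,\gamma_i,e)\ge\tau\big((q_i)_{\gamma_i,e}\big)\ \text{ for all possible }e. \tag{1}$$

A *plan* for $q$ is of one of two kinds.

- A *direct plan* is a route from $q$ to a marked position with no repeated position. All its steps are *checked*.
- A *pumping plan* is a route from $q$ whose only repetition is $q_\ell=q_j$, with $g_\ell>g_j$. Its steps $0,\dots,\ell-1$ are *checked*. It comes with an *exit*, which is a route from $q_j$ to a marked position with no repeated position.

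**Proposition 2.** A solution exists if and only if there are $D$, $\tau$, and a plan for each $q\in D$ such that:

- the initial position $q_{in}$ lies in $D$ and $\tau(q_{in})\le1$;
- each $\tau(q)$ funds the checked steps of the plan for $q$.

A finite-state solution exists if and only if, in addition, one can have $\tau(q)>0$ wherever the plan is pumping.

*Proof.* *Sufficiency.* Suppose the supervisor is at $q$ with ratio $\rho\ge\tau(q)$, as it is initially. It unfolds the plan for $q$ into a route to a marked position whose steps are all funded by $\rho$. For a pumping plan, it repeats the cycle until the exit is funded. This is possible because $\rho>0$ and $g_\ell>g_j$.

The supervisor follows this route until the route ends or the plant deviates. By (1), it is then at some $q'\in D$ with ratio at least $\tau(q')$, and it plans again. It is legal and detectable. It is nonblocking because the rest of the current route can always occur. If $\tau(q)>0$ for all pumping plans, the numbers of repetitions can be fixed in advance from $\tau$, so finite memory suffices.

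*Necessity.* Given a solution $S$, let $D$ be the set of positions it visits. Let $\tau(q)$ be the infimum of $\rho_w$ over the strings $w$ with position $q$. Each such $w$ extends to a marked string, which gives a route from $q$ funded by $\rho_w$.

Repeatedly cut out cycles whose multipliers have product at most 1. Later ratios do not decrease, so the route stays funded. If no repetition remains, we have a direct plan. Otherwise the first repetition gives a pumping plan, whose exit is the rest of the route with its cycles erased.

There are finitely many plans. Hence one plan occurs along a sequence of strings with $\rho_w\to\tau(q)$, and (1) passes to the limit.

Now let $S$ be finite-state. Let $D_0$ be the set of positions from which some legal, nonblocking supervisor never takes a guarded decision. Such a supervisor stays in $D_0$. So every $q\in D_0$ has a direct plan that leads only into $D_0$ and has no guarded decision. Add $D_0$ to $D$, use these plans, and set $\tau=0$ on $D_0$. All requirements are preserved.

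From any string with position $q\notin D_0$, the closed loop of $S$ can reach a guarded decision. It can do so in a bounded number of steps, since it has finitely many states. The ratio there is at least $K$ and the multipliers are bounded, so $\tau(q)>0$. ∎

**Theorem 1.** For rational data and one finite-state insertion strategy, Problem 1 is in NP. The same holds when the supervisor is required to be finite-state.

*Proof.* There are polynomially many positions, so $D$ and the plans can be guessed. The remaining conditions in Proposition 2 are linear inequalities in $\tau$, some possibly strict. Their coefficients are rationals of polynomial size, so feasibility can be tested in polynomial time. ∎

### 6.3 Constructing a Finite Monitor

We return to an arbitrary finite family. The vectors $m_w$ can take infinitely many values. By Proposition 1(b), however, $|m_w|$ is a nonnegative supermartingale, so it can fluctuate only a limited amount. We show that the entries cannot keep changing while their sum stays nearly constant.

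We use Theorem 1.1 of Evertse et al. (2002):

> Let $\Lambda'$ be a subgroup of $(\mathbb C^*)^l$ of finite rank $d$, and let $a_1,\dots,a_l\in\mathbb C^*$. Then $a_1z_1+\dots+a_lz_l=1$ has at most $\exp((6l)^{3l}(d+1))$ solutions in $\Lambda'$ with no vanishing nonempty subsum.

Let $\mathcal R$ be the finite set of positive finite values of $\mu_\gamma(y,e,y')/P_\gamma(x,e)$.

**Proposition 3.** One can compute an integer $B$ and a rational $\kappa\in(0,1]$ with the following property. Let $v_0,\dots,v_\ell$ be lists of at most $n$ positive reals, where each entry of $v_{t+1}$ is an entry of $v_t$ times an element of $\mathcal R$. Suppose all entries of $v_0$ are at least $\zeta>0$, and
$$\big||v_t|-|v_0|\big|<\kappa\zeta\quad\text{for all }t<\ell.$$
Then each entry of $v_\ell$ is an entry of $v_0$ times a product of at most $B$ elements of $\mathcal R$.

*Proof.* A *pattern* is a list of at most $n$ pairs $(i,\pi)$, where $1\le i\le n$ and the number $\pi$ is a product of elements of $\mathcal R$. Its *value* at $v\in\mathbb R_{>0}^n$ is the sum of the terms $v(i)\pi$. Its *height* is the least $d$ such that each $\pi$ is a product of at most $d$ elements of $\mathcal R$.

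Fix $v$ and a number $z>0$. There are at most $(n+1)^n$ index sequences. For one of length $l$, apply the quoted theorem with coefficients $v(i)/z$ to the $l$-th power of the group generated by $\mathcal R$. This power has rank at most $n|\mathcal R|$. No subsum vanishes, since all terms are positive. Thus at most
$$B=(n+1)^n\,3^{(6n)^{3n}(n|\mathcal R|+1)}$$
patterns have value $z$ at $v$. Only the empty pattern has value 0.

Take any $B+1$ distinct patterns of height at most $B$. Minimize the difference between their largest and smallest values over all $v\in[1,\infty)^n$. This is a linear program bounded below by 0, so its minimum is attained. The minimum is positive by the preceding paragraph. There are finitely many such programs. Choose $\kappa\le1$ so that $2\kappa$ is at most every minimum.

Pad $v_0$ to length $n$ with entries $\zeta$. Tracing the entries of $v_t$ back to $v_0$ gives a pattern whose value at $v_0$ is $|v_t|$. The heights start at 0 and rise by at most 1 per step. If the last height exceeded $B$, each of $0,\dots,B$ would occur before time $\ell$. We would then have $B+1$ distinct patterns of height at most $B$ whose values differ by less than $2\kappa\zeta$. After scaling by $1/\zeta$, this contradicts the choice of $\kappa$. ∎

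Fix a rational $\eta\in(0,1)$, and let $p_{\min}$ be the least positive value of $P_\gamma(x,e)$. Set
$$M=\frac{3k}{\eta},\qquad C=\Big(\frac{M}{p_{\min}\kappa}\Big)^2,\qquad \zeta_0=1,\qquad \zeta_{j+1}=\frac{\eta\,\zeta_j^2}{6Cn(n+1)},\qquad F=\Big\lceil\frac{3C}{\eta\,\zeta_n^2}\Big\rceil .$$

The *monitor* keeps a vector $\hat m$, initially $m_\varepsilon$, and updates it by $T$ after each event. To *write off* a positive finite entry is to replace it by 0. The monitor works in epochs.

1. To open an epoch, it takes the least $j\in\{0,\dots,n\}$ such that no entry lies in $[\zeta_{j+1},\zeta_j)$. Such a $j$ exists because there are $n$ entries and $n+1$ intervals. It writes off the positive entries below $\zeta_{j+1}$ and records $|\hat m|$. The epoch has *type* $j$.
2. After each update, if $|\hat m|>M$, it *shuts down*. That is, it writes off all positive finite entries and opens no more epochs.
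3. Otherwise, if $|\hat m|$ differs from the recorded value by at least $\kappa\zeta_j$, the epoch is *completed*. The monitor shuts down if this is the $F$-th completed epoch, and opens a new epoch if not.

Since $T$ is monotone, we always have $\hat m\le m_w$. By Proposition 3, applied to each epoch with $\zeta=\zeta_j$, every positive finite entry of $\hat m$ is a product of at most $FB$ elements of $\mathcal R$. There are at most $(FB+1)^{|\mathcal R|}$ such products, so the monitor has finitely many states.

**Proposition 4.** Let $S$ be any $(\lambda,\mathcal A)$-detectable supervisor. The nominal probability that $S$ ever takes a decision not permitted at $\hat m$ is at most $\eta$.

*Proof.* Treat updates and write-offs as separate time steps, and freeze all processes if the closed loop deadlocks. By Proposition 1(b), $Z_t=|\hat m|$ is a nonnegative supermartingale with $Z_0=k$. It is bounded by $M'=M/p_{\min}$, since one update multiplies it by at most $1/p_{\min}$.

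*Number of epochs.* The process $V_t=M'-Z_t$ is a bounded nonnegative submartingale. For stopping times $\sigma\le\sigma'$, possibly infinite, we have $\mathbb E[V_\sigma(V_{\sigma'}-V_\sigma)]\ge0$. Hence
$$\mathbb E(V_{\sigma'}-V_\sigma)^2\le\mathbb EV_{\sigma'}^2-\mathbb EV_\sigma^2 .$$
Sum this over the epochs and the gaps between them. The right sides telescope to at most $M'^2$. If $N_j$ counts the completed epochs of type $j$, we obtain
$$\sum_{j=0}^n\zeta_j^2\,\mathbb EN_j\le C. \tag{2}$$

*Shutdown.* By the maximal inequality for nonnegative supermartingales, $Z_t$ exceeds $M$ with probability at most $k/M=\eta/3$. By (2) and Markov's inequality, $F$ epochs are completed with probability at most $C/(\zeta_n^2F)\le\eta/3$.

*Written-off entries.* At most $N_j+1$ epochs of type $j$ are opened, and each opening writes off at most $n\zeta_{j+1}$. By (2), the expected total written off at openings is at most
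$$\sum_{j=0}^n\frac{2C}{\zeta_j^2}\,n\zeta_{j+1}=\frac\eta3 .$$

Whenever an opening writes off a value $v$ at $y$, start an *auxiliary vector* equal to $v$ at $y$ and $\infty$ elsewhere. Update it by $T$ from then on. By Proposition 1(b) and the maximal inequality, it ever has a finite entry of at least $K$ with conditional probability at most $v/K\le v$. So the probability that some auxiliary vector does so is at most $\eta/3$.

*Conclusion.* Before shutdown, every $y$ satisfies one of two conditions:

- $\hat m(y)=m_w(y)$; or
- $\hat m(y)=0$ and some auxiliary vector is finite at $y$.

Write-offs preserve this statement. So does an update: if some $y$ with finite $\mu_\gamma(y,e,y')$ satisfies the second condition, then so does $y'$, and otherwise $y'$ satisfies the first. In particular, only true values are written off. By monotonicity, every auxiliary vector is therefore at least $m_w$.

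Suppose that, before shutdown, $\gamma=S(w)$ is not permitted at $\hat m$. By Proposition 1(a), some $y$ satisfies
$$\hat m(y)\beta_\gamma(y)<K\le m_w(y)\beta_\gamma(y).$$
Then $\beta_\gamma(y)\le1$ and $y$ satisfies the second condition. So an auxiliary vector has a finite entry of at least $m_w(y)\ge K$. Adding the three bounds $\eta/3$ completes the proof. ∎

### 6.4 Extracting the Supervisor

**Theorem 2.** For rational data and any finite family $\mathcal A$ of finite-state strategies, Problem 2 is solvable. If a legal supervisor exists, one can compute a legal, $(\lambda,\mathcal A)$-detectable, finite-state supervisor $\hat S$ with
$$\mathrm{comp}(\hat S)\ge\mathrm{comp}^*-\eta .$$
For fixed $G,H,\lambda,\mathcal A$, its number of states is polynomial in $1/\eta$.

*Proof.* Call a pair $(x,h)$ *good* if $x\neq x_{crit}$ and $H$ allows from $h$ every uncontrollable string that $G$ can execute from $x$. If the initial pair is not good, no supervisor is legal and $\mathrm{comp}^*=0$. Otherwise, a supervisor is legal exactly when all events that can occur under its decisions are allowed by $H$ and lead to good pairs.

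Form a finite Markov decision process whose states consist of a good pair and a monitor state. Its actions are the decisions that satisfy this legality condition and are permitted at $\hat m$. The action $\Sigma_{uc}$ is always available.

The maximal probability of reaching a marked $h$ is attained by a deterministic memoryless policy, computable by linear programming (Baier and Katoen 2008, Section 10.6). This policy defines a legal finite-state supervisor $\hat S$. It is detectable by Proposition 1(a), because $\hat m\le m_w$. In particular, $\mathrm{comp}(\hat S)\le\mathrm{comp}^*$.

Let $S$ be any legal, detectable supervisor. Follow $S$ until its first decision that is not permitted at $\hat m$, and use $\Sigma_{uc}$ from then on. This is a policy of the decision process. By Proposition 4, it completes the task with probability at least $\mathrm{comp}(S)-\eta$. Hence so does $\hat S$.

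Finally, $B$ and $\kappa$ do not depend on $\eta$. So $F$ and the number of monitor states are polynomial in $1/\eta$. ∎

The constants and the degree of this polynomial are very large. Theorem 2 establishes computability and is not meant as a practical procedure.

## 7 Limits of Enforcement

### 7.1 Construction of the Plant

The plant $G_\star$ has six *modes* $1,\dots,6$, six states $1',\dots,6'$, and two deadlock states $x_{off}$ and $x_{crit}$. It starts in mode 1. Six controllable events are feasible in every mode.

| Event | Effect in mode $j$ |
|---|---|
| $\mathsf a$ | moves to $j+1$, cyclically |
| $\mathsf b$ | exchanges modes 1 and 2, and fixes the others |
| $\mathsf z$ | moves 1 to 2, and fixes the others |
| $\mathsf r$ | fixes 1, and moves the others to $x_{off}$ |
| $\mathsf g$ | fixes 1 and 2, and moves the others to $x_{crit}$ |
| $\mathsf p$ | moves to $j'$ |

In state $j'$, the uncontrollable events $\oplus$ and $\ominus$ return to mode $j$ with probabilities $p_j$ and $1-p_j$, where $0<p_j<1$. A *probe* is $\mathsf p$ followed by its outcome. Only $\mathsf z$ is compromised.

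We describe specifications as finite programs. In a mode, the specification allows exactly one event unless stated otherwise. A legal supervisor can then enable no other controllable event. The allowed event, if enabled, has probability 1 in every mode and does not change any ratio. After $\mathsf p$, both outcomes are allowed. A *terminal* state of the specification allows nothing.

The specification stores an *arrangement*, which is a bijection from six *roles* to the modes. Events $\mathsf a$ and $\mathsf b$ act on it as they act on the modes. They generate all permutations, so the specification can reach any arrangement it needs.

The role $\mathsf N$ always marks the nominal mode. An attacked run has the role of the mode in which the true plant is. Rearrangements and probes preserve this role.

A *sweep* consists of six probes, made in an arrangement and its five cyclic shifts. It gives two subprograms.

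- **Coin.** Perform a sweep. Take exit 1 if all outcomes are $\oplus$, take exit 2 if all are $\ominus$, and *abort* otherwise.
- **Transfer of $p_i/p_j$ from $\mathsf X'$ to $\mathsf X$**, where $i\ne j$ and $\mathsf X,\mathsf X'$ are distinct roles other than $\mathsf N$. Take the sweep of an arrangement with $\mathsf X$ in mode $j$ and $\mathsf X'$ in mode $i$, but exchange these two roles in the first probe only. Continue if all outcomes are $\oplus$, and *abort* otherwise.

**Proposition 5.** A Coin that does not abort leaves all ratios unchanged. A Transfer that does not abort multiplies the ratio of a run with role $\mathsf X$ by $p_i/p_j$, divides that of a run with role $\mathsf X'$ by $p_i/p_j$, and changes no other ratio. Runs with role $\mathsf N$ keep their ratio in all cases.

*Proof.* In a sweep, every role is probed once in every mode. So six equal outcomes have the same probability for every role as for $\mathsf N$. The exchange replaces the factor $p_j$ by $p_i$ for $\mathsf X$, and $p_i$ by $p_j$ for $\mathsf X'$. A run with role $\mathsf N$ always has the nominal probabilities. ∎

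We reduce from deterministic two-counter machines started with zero counters (Minsky 1967). An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. Halting is undecidable for these machines. When they have accepting and rejecting final instructions, no decidable set contains all accepting machines and no rejecting one.

### 7.2 Two Insertion Strategies

Give each controllable event probability $1/6$, and let
$$(p_1,\dots,p_6)=\big(\tfrac34,\tfrac14,\tfrac38,\tfrac12,\tfrac12,\tfrac12\big).$$
We can then transfer the factors $p_1/p_3=2$ and $p_1/p_2=3$. Strategy $A_1$ inserts $\mathsf z$ at the start. Strategy $A_2$ inserts $\mathsf z$ after the sixth plant event. Both are otherwise passive.

**Theorem 3.** For this plant, $\lambda=0.9$, and $\mathcal A=\{A_1,A_2\}$, Problem 1 is undecidable given $H$. The same holds when the supervisor is required to be finite-state.

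*Proof.* Here $K=9$. Given a machine, we construct $H$. Every abort leads to a marked terminal state.

*Initialization.* The specification begins with $\mathsf z\mathsf a^5\mathsf z$. The nominal mode is then 2. The true mode is 6 under $A_1$ and 1 under $A_2$, and both ratios are 1. Give these modes the roles $\mathsf N,\mathsf X_1,\mathsf X_2$. Transfer the factor 9 from an unused role to each of $\mathsf X_1$ and $\mathsf X_2$.

From now on all transfers are between $\mathsf X_1$ and $\mathsf X_2$. The two ratios are therefore $9v$ and $9/v$, where $v=1$ initially, and the specification can multiply or divide $v$ by 2 or 3.

*Choices.* To let the supervisor choose, the specification allows both $\mathsf a$ and $\mathsf b$, with different continuations. A nonblocking supervisor enables at least one. Enabling both changes no ratio, because each then has probability $1/2$ in every mode.

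*Tests.* A test places $\mathsf N$ in mode 1 and allows only $\mathsf g$, which leads to a marked terminal state.

- In the test $[v\ge1]$, role $\mathsf X_1$ is in mode 3 and $\mathsf X_2$ is in mode 2.
- In the test $[v=1]$, they are in modes 3 and 4.

Enabling $\mathsf g$ respects detectability exactly when the stated condition holds. Disabling it blocks. Detection strings arise nowhere else.

*Checks.* For nonempty $J\subseteq\{2,3\}$, the program Check$(J)$ starts with a Coin. Exit 1 leads to $[v\ge1]$. At exit 2 the supervisor either goes to $[v=1]$, or chooses $d\in J$, divides $v$ by $d$, and restarts Check$(J)$.

If $v$ is a possibly empty product of elements of $J$, the supervisor passes by dividing down to 1. Otherwise $v$ never equals 1, so along exit 2 the supervisor must keep dividing. Eventually $v<1$, and exit 1 cannot be passed. Thus a solution can enter Check$(J)$ only when $v$ is such a product.

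*Simulation.* Let $d_1=2$ and $d_2=3$, and encode the counters as $v=2^{c_1}3^{c_2}$. An increment of counter $i$ multiplies $v$ by $d_i$. At a branch on counter $i$, the supervisor chooses between two claims.

- *Zero.* A Coin follows. Exit 1 leads to Check$(\{d_{3-i}\})$, and exit 2 to the zero successor.
- *Positive.* Divide $v$ by $d_i$. A Coin follows. Exit 1 leads to Check$(\{2,3\})$, and exit 2 to the other successor.

By unique factorization, the check can be passed exactly when the claim is true. The accepting instruction is a marked terminal state, and the rejecting instruction is an unmarked one.

If the machine accepts, the supervisor that makes true claims and divides correctly is a solution. Its closed-loop language is finite, so it can be taken finite-state.

If the machine rejects, any solution must make only true claims. Along the run in which transfers succeed and Coins take exit 2, it reaches the rejecting instruction and blocks. So there is no solution. An algorithm for either version of the problem would therefore separate accepting from rejecting machines. ∎

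**Remark 2.** Theorem 1 also fails for a single strategy that may delete one event. Add a new initial state with two uncontrollable compromised events $e_1,e_2$, each of probability $1/2$ and leading to mode 1. Let the specification continue as above after $e_1$, and end in a marked terminal state after $e_2$. The strategy passes $e_1$ and then plays $A_1$, or replaces $e_2$ by $e_1$ and then plays $A_2$. Both runs show $e_1$ with ratio 1, so the same reduction applies.

### 7.3 All Attack Strategies

Against all strategies, a new attack can begin at any time. This lets the specification restart a failed simulation as often as needed, so the conclusion of Theorem 2 no longer holds.

**Theorem 4.** Fix any $\lambda\in(1/2,1)$ and any positive transition probabilities for $G_\star$ such that $p_1,\dots,p_6$ are not all equal. From a two-counter machine one can compute a specification $H$ with the following properties.

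1. If the machine halts, there is a legal, nonblocking, $\lambda$-sa detectable, finite-state supervisor with completion probability 1.
2. If it does not halt, every legal supervisor with positive completion probability admits an insertion strategy and a detection string of level at most $1-\lambda$.

Consequently, for the family of all strategies, Problem 1 is undecidable with or without the finite-state requirement. Moreover, no algorithm distinguishes $\mathrm{comp}^*=1$ from $\mathrm{comp}^*=0$.

*Proof.* We may assume that the machine clears both counters before halting. Fix $i,j$ with $p_i>p_j$ and a positive integer power $U$ of $p_i/p_j$ with $U\ge K$. Repeated Transfers move the factor $U$ or $U^2$ between roles. The reduction depends on $\lambda$ and the probabilities only through these fixed choices.

The roles are $\mathsf N,\mathsf W,\mathsf X_1^+,\mathsf X_1^-,\mathsf X_2^+,\mathsf X_2^-$. The subprogram Copy$(\mathsf X)$ places $\mathsf W$ in mode 1 and $\mathsf X$ in mode 2, and then allows $\mathsf z$.

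*The specification.* It repeats the following *attempt*, which starts in nominal mode 1.

1. Allow $\mathsf z$. Adopt an arrangement with $\mathsf W$ in mode 1 and $\mathsf N$ in mode 2.
2. Transfer $U$ from $\mathsf X_1^+$ to $\mathsf W$. Then run Copy for each of the four roles $\mathsf X_i^\pm$.
3. Follow the instructions of the machine.
   - For an increment of counter $i$, transfer $U^2$ from $\mathsf X_i^+$ to $\mathsf X_i^-$.
   - For a branch on counter $i$, run a Coin. At exit 1, run Copy$(\mathsf X_i^-)$ and go to the zero successor. At exit 2, which counts as a decrement, transfer $U^2$ from $\mathsf X_i^-$ to $\mathsf X_i^+$, run Copy$(\mathsf X_i^+)$, and go to the other successor.
4. At the halting instruction, place $\mathsf N$ in mode 1 and $\mathsf W$ in mode 2. Allow $\mathsf g$, which leads to the only marked state, a terminal one. Also allow $\mathsf r$, which starts a new attempt.

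After an abort, the specification places $\mathsf N$ in mode 1, allows $\mathsf r$, and starts a new attempt.

*The possible attacks.* Consider a legal supervisor and a run whose observation stays in $\mathcal L(S/G)$. Runs in $x_{off}$ can never reach $x_{crit}$, and we ignore them.

The attacker can act only when the specification allows $\mathsf z$. At that point $\mathsf z$ has probability 1 in every mode. The attacker may delete it any number of times, and then pass or insert it. The ratio does not change. A run in mode 1 ends in mode 1 or 2, as the attacker chooses, and a run in any other mode stays there.

Event $\mathsf r$ sends every run whose role is not $\mathsf N$ to $x_{off}$. By induction, every attempt starts with all remaining runs in mode 1 with ratio 1. After step 1 they have role $\mathsf N$ or $\mathsf W$. The first transfers give the runs with role $\mathsf W$ the ratio $U$. Afterwards, the only possible change of role is from $\mathsf W$ to $\mathsf X$ during a Copy$(\mathsf X)$.

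Suppose the attempt reaches step 4. For a moment $t$ at or after the first Copy, let $\Delta_i(t)$ be the number of decrements minus the number of increments of counter $i$ after $t$ in this attempt. By Proposition 5, a run that enters role $\mathsf X_i^\pm$ at moment $t$ reaches step 4 with ratio
$$U^{1\pm2\Delta_i(t)}.$$
This is at least $U$ if $\pm\Delta_i(t)\ge0$, and at most $1/U$ otherwise. These runs are exactly those in modes $3,\dots,6$, from which $\mathsf g$ leads to $x_{crit}$.

All these ratios are at least $U$ exactly when, for both counters:

- $\Delta_i=0$ at the start of step 3;
- $\Delta_i\ge0$ after every decrement of counter $i$; and
- $\Delta_i\le0$ whenever the zero successor of a branch on counter $i$ is taken.

Under the first condition, $\Delta_i(t)$ is the counter value computed forward from 0. The second says that this value never becomes negative. The third then says that zero successors are taken only at value 0. So the conditions hold exactly when the attempt follows the halting computation of the machine.

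*The machine halts.* Let $w_\star$ be the string of the attempt that follows its computation up to step 4. The supervisor enables the single allowed event outside step 4. At step 4 it enables $\mathsf g$ if the current attempt is $w_\star$, and $\mathsf r$ otherwise. This supervisor is finite-state and legal. All detection strings of finite ratio have ratio at least $U\ge K$.

Each instruction aborts with probability bounded away from 0, so every attempt ends almost surely. Each attempt equals $w_\star$ with the same positive probability. Hence the task is completed with probability 1 from every closed-loop string, and the supervisor is nonblocking.

*The machine does not halt.* Let $S$ be legal with a marked string $w\mathsf g\in\mathcal L(S/G)$. The last attempt in $w$ violates one of the three conditions. So some Copy, at a moment $t$, leads to a ratio of at most $1/U$.

Let the attacker be passive until this attempt. It then inserts $\mathsf z$ in step 1 and in every Copy before $t$, and is passive from $t$ on. Its run shows the observation $w$ and ends in one of the modes $3,\dots,6$ with $\mathsf g$ enabled. Whenever $\mathsf g$ was enabled in a mode earlier, the true plant was in mode 1. The run is therefore a detection string, and its level is at most
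$$\frac1{1+U}\le\frac1{1+K}=1-\lambda .$$

A nonblocking supervisor has positive completion probability, and $1-\lambda<\lambda$. The final claims now follow from the undecidability of halting. ∎

## 8 Conclusion

We studied the synthesis of supervisors that make sensor attacks detectable with a prescribed confidence. Exact nonblocking enforcement is in NP for one finite-state insertion strategy, and is undecidable for two such strategies or for one that may delete. For any finite family of finite-state strategies, accepting an arbitrarily small loss in completion probability makes synthesis possible without lowering the confidence. For $\lambda$-sa detectability, which covers all strategies, no approximation algorithm exists, even on a fixed plant. The complexity of the approximation in Theorem 2 remains open, as does the identification of useful plant classes for which $\lambda$-sa detectability can be enforced.

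## References

Almagor, S., Boker, U., Kupferman, O.: What's decidable about weighted automata? In: ATVA (2011)

Baier, C., Katoen, J.-P.: Principles of Model Checking. MIT Press (2008)

Bouyer, P., Fahrenberg, U., Larsen, K.G., Markey, N., Srba, J.: Infinite runs in weighted timed automata with energy constraints. In: FORMATS (2008)

Degorre, A., Doyen, L., Gentilini, R., Raskin, J.-F., Toruńczyk, S.: Energy and mean-payoff games with imperfect information. In: CSL (2010)

Evertse, J.-H., Schlickewei, H.P., Schmidt, W.M.: Linear equations in variables which lie in a multiplicative group. Annals of Mathematics 155, 807–836 (2002)

Fahim, P., Meira-Góes, R.: Detecting probability footprints of sensor deception attacks in supervisory control. IFAC-PapersOnLine 58(1), 192–197 (2024)

Fahim, P., Oliveira, S., Meira-Góes, R.: Enhancing sensor attack detection in supervisory control systems modeled by probabilistic automata. arXiv:2502.16753 (2025)

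Fijalkow, N., Ghosh, A., Kniazev, R., Pérez, G.A., Vandenhove, P.: Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473 (2026)

Lin, F., Wang, C., Chen, J., Yin, X.: Deterministic and nonblocking supervisory control of discrete event systems under cyber attacks. arXiv:2605.25807 (2026)

Meira-Góes, R., Keroglou, C., Lafortune, S.: Towards probabilistic intrusion detection in supervisory control of discrete event systems. IFAC-PapersOnLine 53(2), 1776–1782 (2020)

Meira-Góes, R., Lafortune, S., Marchand, H.: Synthesis of supervisors robust against sensor deception attacks. IEEE Transactions on Automatic Control 66(10), 4990–4997 (2021)

Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

Su, R.: Supervisor synthesis to thwart cyber attack with bounded sensor reading alterations. Automatica 94, 35–44 (2018)

Wakaiki, M., Tabuada, P., Hespanha, J.P.: Supervisory control of discrete-event systems under attacks. Dynamic Games and Applications 9, 965–983 (2019)
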